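\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\grad}{grad}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}
\newcommand{\W}{\mathbf W}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\vu}{\mathbf u}
\newcommand{\vxi}{\boldsymbol\xi}
\newcommand{\vzeta}{\boldsymbol\zeta}

\begin{document}

\title{A Short Convergence Proof for the Fast Optimization Algorithm\\ on Riemannian Manifolds and Its Range of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the $\mathcal O(1/k^2)$ bound that Chen, Sun, Gao and Hu stated for their fast optimization algorithm (FOA), a Riemannian form of FISTA. Under its printed hypotheses the bound is false, as a plane curve shows. We prove the same bound, with the same constant, under hypotheses weaker than those the original argument actually uses. That argument needs a transport identity of flat space. We need only a one-sided comparison of distances, which holds on every complete manifold of nonnegative curvature. The proof consists of one proximal inequality and one identity for squared norms, each applied twice. It uses no vector transport, subgradient or curvature constant. A known lower bound shows that the comparison hypothesis cannot be omitted.
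\end{abstract}

\section{Introduction}\label{sec:intro}

Momentum is the standard way to speed up a first-order method. For convex problems in Euclidean space, Nesterov's method \cite{Nesterov} and its composite version FISTA \cite{BT} reduce the objective error at the rate $\mathcal O(1/k^2)$, and short proofs are available \cite{Tseng,CD}. These proofs add and subtract vectors based at different iterates, which is what makes them hard to carry over to a manifold.

Chen \emph{et al.} \cite{CSGH} wrote FISTA in terms of a retraction $R$ and a lifting $L$, and called the result FOA. For an objective $F=f+g$ with minimizer $\X_*$, their Theorem~1 asserts that
\begin{equation}\label{eq:rate}
F(\X_k)-F(\X_*)\le\frac{2\eta L(f)\,\|L_{\X_*}(\X_0)\|^2}{(k+1)^2},\qquad k\ge1,
\end{equation}
where $\eta$ is the backtracking factor and $L(f)$ is a smoothness constant. The statement places no restriction on the manifold. However, the last two lemmas of their appendix use isometric transports $\mathcal T$ satisfying
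\begin{equation}\label{eq:flat}
L_{\W}(\Z)=\mathcal T_{\Y\to\W}\big(L_{\Y}(\Z)-L_{\Y}(\W)\big).
\end{equation}
This is a property of flat space. For the logarithm on the unit sphere and three mutually orthogonal points, the two sides have norms $\pi/2$ and $\pi/\sqrt2$. The gap cannot be closed, because the printed statement is false (Section~\ref{sec:counter}). Any proof of \eqref{eq:rate}, including ours, must therefore correct the hypotheses.

Later work on acceleration has mostly changed the algorithm. Mart\'inez-Rubio \cite{MR} treated constant curvature by passing to a constrained Euclidean problem. Kim and Yang \cite{KY} obtained the rate $\mathcal O(1/k^2)$ for smooth objectives by parallel transport of a momentum vector. Their analysis uses two metric distortion lemmas and parameters tuned to two-sided curvature bounds, and it assumes that the iterates stay in a bounded domain. Zhou \cite{Zhou} removed the last assumption for a related method, with a curvature-dependent step size. For composite objectives, Huang and Wei \cite{HW} proved the rate $\mathcal O(1/k)$ without momentum and proposed a safeguarded accelerated variant. In negative curvature, some loss against the Euclidean bound is unavoidable \cite{HM,CB}.

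Nonnegative curvature is more favourable. There the continuous-time model of Alimisis \emph{et al.} \cite{AOBL} needs no curvature correction. Park \emph{et al.} \cite{PRSB} extended the silver step sizes to this setting under a strengthened notion of convexity, and Tang \emph{et al.} \cite{TLG} obtained Nesterov's rates in Wasserstein space by lifting to a Hilbert space. We know of no earlier valid proof of \eqref{eq:rate} for FOA on a curved manifold.

Our idea is never to compare two tangent spaces. The quadratic term in the energy of Beck and Teboulle \cite{BT} is a combination of the squared sides of a triangle, and side lengths make sense without a base point. This gives the following results.
\begin{enumerate}
\item We prove \eqref{eq:rate} in every situation where the argument of \cite{CSGH} is valid, including a nonsmooth $g$ and backtracking. No transport, distortion estimate or optimality condition is needed.
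\item The same proof covers complete manifolds of nonnegative curvature, with no upper curvature bound and no assumption that the iterates are bounded. In Euclidean space it reduces to the usual FISTA argument. The simplification over \cite{KY,Zhou}, which also handle negative curvature, is that nonnegative curvature costs no additional step.
\item We show that \eqref{eq:rate} fails under the printed hypotheses, and also under their intrinsic reading with the exponential and logarithmic maps.
\end{enumerate}

Section~\ref{sec:prelim} fixes the geometric setting, and Section~\ref{sec:foa} states the algorithm and the theorem. Section~\ref{sec:app} applies the theorem, Section~\ref{sec:counter} gives the counterexamples, and Section~\ref{sec:concl} concludes. Appendix~A contains the convergence proof.

\section{Notations and Preliminaries}\label{sec:prelim}

\subsection{Notations}
Bold capitals denote points of a finite-dimensional Riemannian manifold $\M$, and bold lowercase letters denote tangent vectors. Inner products and norms are taken in the tangent space containing their arguments. We write $\grad f$ for the Riemannian gradient.

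\subsection{Retraction, Lifting and Comparison}
For each $\X\in\M$ we are given a retraction $R_{\X}:T_{\X}\M\to\M$ and a lifting $L_{\X}:\M\to T_{\X}\M$ with $R_{\X}(L_{\X}(\Z))=\Z$. Put $d(\X,\Z)=\|L_{\X}(\Z)\|$. The pair $(R,L)$ has the \emph{comparison property} if
\begin{equation}\label{eq:comp}
d\big(R_{\X}(\vxi),\Z\big)\le\|\vxi-L_{\X}(\Z)\|
\qquad\text{for all }\X,\Z\in\M,\ \vxi\in T_{\X}\M .
\end{equation}
Taking $\vxi=L_{\X}(\Z)$ gives $L_{\Z}(\Z)=\mathbf 0$, and hence $R_{\Z}(\mathbf 0)=\Z$. Taking $\Z=\X$ and $\vxi=L_{\X}(\W)$ then gives $d(\W,\X)\le d(\X,\W)$, so $d$ is symmetric.

\subsection{Manifolds of Nonnegative Curvature}\label{sec:top}
Let $\M$ be complete and connected, with nonnegative sectional curvature. Take $R=\exp$, and let $L_{\X}(\Z)=\log_{\X}\Z$ be the initial velocity of any minimizing geodesic $[0,1]\to\M$ from $\X$ to $\Z$. Then $d$ is the Riemannian distance.

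Toponogov's hinge theorem \cite[Theorem~2.2]{CE} concerns two geodesic segments in such a manifold that leave the same point, one of them minimizing. It states that their far endpoints are no farther apart than those of two planar segments with the same lengths and angle. This is exactly \eqref{eq:comp}.

\section{The Fast Optimization Algorithm and Its Convergence}\label{sec:foa}

The problem is
\begin{equation}\label{eq:P}
\min_{\X\in\M}F(\X)=f(\X)+g(\X),
\end{equation}
where $f,g:\M\to\mathbb R$, $f$ is differentiable, and the minimum is attained at $\X_*$. The algorithm has parameters $\alpha_0>0$ and $\eta>1$. Our assumptions are these.
\begin{enumerate}
\item[(A1)] The pair $(R,L)$ has the comparison property \eqref{eq:comp}.
\item[(A2)] For every $\Y$, the possibly nonsmooth function $g\circ R_{\Y}$ is convex on $T_{\Y}\M$, and
\begin{equation}\label{eq:cvx}
f(\Z)\ge f(\Y)+\langle\grad f(\Y),L_{\Y}(\Z)\rangle\qquad\text{for all }\Z\in\M .
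\end{equation}
\item[(A3)] $f(R_{\Y}(\vxi))\le f(\Y)+\langle\grad f(\Y),\vxi\rangle+\frac{L(f)}2\|\vxi\|^2$ for all $\Y$ and $\vxi$, and $\alpha_0\le\eta L(f)$.
\end{enumerate}
In Euclidean space these are the usual assumptions for FISTA. The condition on $g$ is the retraction convexity of \cite{HW}.

The local model at $\Y$ is
\[
q_{\alpha,\Y}(\vxi)=f(\Y)+\langle\grad f(\Y),\vxi\rangle+\frac\alpha2\|\vxi\|^2+g(R_{\Y}(\vxi)).
\]
It is $\alpha$-strongly convex, so it has a unique minimizer $\vxi_\alpha(\Y)$. We set $P_\alpha(\Y)=R_{\Y}(\vxi_\alpha(\Y))$.

In \cite{CSGH}, $P_\alpha(\Y)$ is defined as the minimizer of $Q_\alpha(\X,\Y)=q_{\alpha,\Y}(L_{\Y}(\X))$ over $\X\in\M$. The two definitions, and the two backtracking tests, agree whenever $L_{\Y}(P_\alpha(\Y))=\vxi_\alpha(\Y)$. In particular they agree when $L_{\Y}$ is the inverse of $R_{\Y}$, as it is taken to be in the analysis of \cite{CSGH}. The tangent form, used in \cite{HW}, also allows steps that pass the cut locus. Algorithm~\ref{alg} states the method.

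\begin{algorithm}[ht]
\caption{FOA \cite{CSGH} for problem \eqref{eq:P}}\label{alg}
\begin{algorithmic}[1]
\STATE Given $\X_0$, $\alpha_0$ and $\eta$, put $\Y_1=\X_0$ and $t_1=1$.
\FOR{$k=1,2,\dots$}
\STATE Let $\alpha_k$ be the first $\alpha$ among $\alpha_{k-1},\eta\alpha_{k-1},\eta^2\alpha_{k-1},\dots$ for which
\begin{equation}\label{eq:test}
F(P_\alpha(\Y_k))\le\min q_{\alpha,\Y_k}.
\end{equation}
\STATE Put
\[
\X_k=P_{\alpha_k}(\Y_k),\qquad
t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\qquad
\Y_{k+1}=R_{\X_k}\Big(-\frac{t_k-1}{t_{k+1}}L_{\X_k}(\X_{k-1})\Big).
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:back}
Under \textup{(A3)}, each backtracking search terminates, and $\alpha_k\le\eta L(f)$ for all $k$.
\end{lemma}
\begin{proof}
Every $\alpha\ge L(f)$ passes the test \eqref{eq:test}. So either $\alpha_k=\alpha_{k-1}$, or $\alpha_k/\eta$ was rejected and is less than $L(f)$. The bound follows by induction.
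\end{proof}

\begin{theorem}\label{thm}
Under \textup{(A1)} and \textup{(A2)}, any sequence generated by Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
F(\X_k)-F(\X_*)\le\frac{2\alpha_k\,\|L_{\X_*}(\X_0)\|^2}{(k+1)^2},\qquad k\ge1 .
\end{equation}
If \textup{(A3)} also holds, then \eqref{eq:rate} holds.
\end{theorem}

Appendix~A proves the theorem from the definitions above.

\section{Applications of the Convergence Theorem}\label{sec:app}

\subsection{The Setting of the Original Argument}
The appendix of \cite{CSGH} relies on four properties:
\begin{enumerate}
\item[(a)] $R_{\Y}$ and $L_{\Y}$ are inverse to each other;
\item[(b)] identity \eqref{eq:flat} holds with linear isometries $\mathcal T_{\Y\to\W}$;
\item[(c)] $f$ satisfies \eqref{eq:cvx}, and at each $\W$ there is a $\boldsymbol\gamma$ with $g(\Z)\ge g(\W)+\langle\boldsymbol\gamma,L_{\W}(\Z)\rangle$ for all $\Z$;
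\item[(d)] $\alpha_k\le\eta L(f)$.
\end{enumerate}
Put $\W=R_{\Y}(\vxi)$. Taking norms in (b) gives \eqref{eq:comp} with equality. For $\Z=R_{\Y}(\vzeta)$, properties (a)--(c) give
\[
g(R_{\Y}(\vzeta))\ge g(R_{\Y}(\vxi))+\langle\boldsymbol\gamma,\mathcal T_{\Y\to\W}(\vzeta-\vxi)\rangle .
\]
Thus $g\circ R_{\Y}$ has a supporting affine function at every point, and is convex. So (A1) and (A2) hold, and \eqref{eq:main} together with (d) gives \eqref{eq:rate}. Theorem~\ref{thm} therefore contains every case of \eqref{eq:rate} that the original argument establishes.

\subsection{Nonnegative Curvature}
By Section~\ref{sec:top}, Theorem~\ref{thm} also applies where \eqref{eq:flat} fails. On a compact connected manifold only constant functions satisfy \eqref{eq:cvx} everywhere, so it is useful to know that convexity of $f$ on a ball is enough.

\begin{corollary}\label{cor}
Let $\M$ be complete and connected with nonnegative sectional curvature, and let $(R,L)=(\exp,\log)$. Let $B$ be the closed ball of radius $d(\X_0,\X_*)$ about $\X_*$. Assume \textup{(A2)} and \textup{(A3)}, with \eqref{eq:cvx} required only for $\Y,\Z\in B$. Then all $\X_k$ and $\Y_k$ lie in $B$, and
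\[
F(\X_k)-F(\X_*)\le\frac{2\eta L(f)\,d(\X_0,\X_*)^2}{(k+1)^2}.
\]
\end{corollary}

The corollary is proved at the end of Appendix~A. Zhou \cite{Zhou} proves invariance of the same ball for a different method.

Here the first inequality in (A3) holds whenever the Riemannian Hessian of $f$ is at most $L(f)$. The condition on $g$ is void when $g=0$, and is in general stronger than geodesic convexity. It holds, for example, when $\M=\mathcal N\times\mathbb R^{m\times n}$ and $g$ is a norm of the second component.

\section{Counterexamples and Analysis}\label{sec:counter}

The printed theorem does not restrict $\alpha_0$. This is already an error for $f(x)=x^2/2$ and $g=0$ on $\mathbb R$, since $\X_k\to\X_0$ for fixed $k$ as $\alpha_0\to\infty$. The two examples below have $\alpha_0=L(f)$, and their failure is geometric.

\subsection{The Printed Hypotheses}
In \cite{CSGH}, $\M$ lies in a matrix space and $L_{\Y}(\X)$ is the orthogonal projection of $\X-\Y$ onto $T_{\Y}\M$. The functions $f$ and $g$ are convex on the ambient space, and the Hessian of $f$ has norm at most $L(f)$. It is also assumed that $F(\X)\ge F(\Y)+\langle\partial F(\X),L_{\Y}(\X)\rangle$ on $\M$, and that $Q_\alpha(\cdot,\Y)$ has a unique minimizer.

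\begin{proposition}\label{prop:curve}
There is a problem on a smooth plane curve that satisfies these hypotheses, with $\alpha_0=L(f)=1$ and $\eta=2$, for which \eqref{eq:rate} fails at $k=2$.
\end{proposition}
\begin{proof}
Choose a smooth $h$ with $h=0$ on $(-\infty,0]$, $0\le h''\le1$ everywhere, and $h''=1$ on $[1,\infty)$. Let $\M\subset\mathbb R^2$ be its graph, let $f$ be the second coordinate, and let $g=0$. Then $\X_*=(0,0)$ is a minimizer.

For $\X=(x,h(x))$ and $\Y=(y,h(y))$, write $p=h'(y)\ge0$, $\delta=x-y$ and $\Delta=h(x)-h(y)$. Then
\[
L_{\Y}(\X)=\frac{\delta+p\Delta}{1+p^2}\,(1,p),\qquad \grad f(\Y)=\frac{p}{1+p^2}\,(1,p).
\]
Since $0\le\Delta-p\delta\le\delta^2/2$ and $p\delta\Delta\ge0$,
\begin{equation}\label{eq:two}
0\le f(\X)-f(\Y)-\langle\grad f(\Y),L_{\Y}(\X)\rangle=\frac{\Delta-p\delta}{1+p^2}\le\frac12\|L_{\Y}(\X)\|^2 .
\end{equation}
We have $\partial F=\{(0,1)\}$ everywhere, so the left inequality is the required hypothesis on $F$, whether the subdifferential is taken at $\X$ or at $\Y$. The map $x\mapsto\delta+p\Delta$ is a bijection of $\mathbb R$, so $Q_\alpha(\cdot,\Y)$ has a unique minimizer.

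By the right inequality in \eqref{eq:two}, $\alpha=1$ is always accepted. The point $\X=P_1(\Y)$ solves $\delta+p\Delta=-p$. Hence $\delta\le0$ and $\Delta\ge-1$ (if $p=0$, then $\delta=\Delta=0$). Start at $\X_0=(30,h(30))$, so that $\|L_{\X_*}(\X_0)\|=30$. Because $t_1=1$, we have $\Y_2=\X_1$ for any retraction. Therefore
\[
F(\X_2)-F(\X_*)\ge h(30)-2\ge\frac{29^2}2-2>400=\frac{2\cdot2\cdot30^2}{3^2}.\qedhere
\]
\end{proof}

By \eqref{eq:two}, the constant $1$ is a valid smoothness constant along the lifting, so the failure does not come from underestimating $L(f)$. Since $f$ is linear, the printed hypotheses would even allow an arbitrarily small $L(f)$ in the same run. This also refutes the variant with $\|L_{\X_0}(\X_*)\|$ that ends the appendix of \cite{CSGH}.

\subsection{The Intrinsic Hypotheses}
One might hope to keep arbitrary manifolds by using geodesic convexity together with $\exp$ and $\log$. This is ruled out by the following case of a theorem of Criscitiello and Boumal \cite[Theorem~7]{CB}.

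Fix a point $\X_0$ of the hyperbolic plane $\mathbb H^2$ of curvature $-1$, a radius $r\ge64$, and a deterministic first-order algorithm. Put $\sigma=r/\tanh r$ and $T=\lfloor\sigma/(50\log(64\sigma))\rfloor$. Then there is a smooth geodesically convex $f$, with $1$-Lipschitz gradient and a minimizer within distance $r$ of $\X_0$, such that $f-\min f\ge r/(2^{19}\log^2r)$ at each of the first $T$ query points.

\begin{proposition}\label{prop:hyp}
On $\mathbb H^2$ with $(R,L)=(\exp,\log)$, assumptions \textup{(A2)} and \textup{(A3)} do not imply \eqref{eq:rate}.
\end{proposition}
\begin{proof}
Take $g=0$ and $\alpha_0=L(f)=1$, so that $\alpha_k=1$ for all $k$. Apply the quoted theorem to this fixed-step method, with queries $\Y_1,\X_1,\Y_2,\X_2,\dots$. At $k=\lfloor T/2\rfloor$, the left side of \eqref{eq:rate} is at least $r/(2^{19}\log^2r)$. The right side is at most $2\eta r^2/(k+1)^2=\mathcal O(\log^2r)$. So \eqref{eq:rate} fails for large $r$.
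\end{proof}

\section{Conclusions}\label{sec:concl}
The convergence theorem of \cite{CSGH} does not hold on arbitrary manifolds. Its bound does hold, unchanged, under (A1)--(A3), and the proof is then about as short as the Euclidean one. The result includes the setting of the original argument and extends to complete manifolds of nonnegative curvature. We claim no rate on the low-rank matrix varieties to which FOA is applied in \cite{CSGH}.

\section*{Appendix A}

We begin with the familiar proximal inequality. Its derivation from strong convexity is standard \cite{Tseng,CD}, and its tangent-space form is \cite[Lemma~3.4]{HW}.

\begin{lemma}\label{lem:prox}
Under \textup{(A1)} and \textup{(A2)}, for every $k\ge1$ and $\Z\in\M$,
\[
\frac2{\alpha_k}\big(F(\X_k)-F(\Z)\big)\le d(\Y_k,\Z)^2-d(\X_k,\Z)^2 .
\]
\end{lemma}
\begin{proof}
Let $\vxi$ minimize $q=q_{\alpha_k,\Y_k}$, and let $\vzeta=L_{\Y_k}(\Z)$. Then
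\[
F(\X_k)+\frac{\alpha_k}2d(\X_k,\Z)^2
\le q(\vxi)+\frac{\alpha_k}2\|\vxi-\vzeta\|^2
\le q(\vzeta)
\le F(\Z)+\frac{\alpha_k}2d(\Y_k,\Z)^2 .
\]
The first step uses \eqref{eq:test} and \eqref{eq:comp}, the second uses strong convexity of $q$, and the third uses \eqref{eq:cvx}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Set $t_0=0$ and $\X_{-1}=\X_0$, so that the update formulas also produce $t_1$ and $\Y_1$. As in \cite{BT,CSGH}, define
\[
v_k=F(\X_k)-F(\X_*),\qquad
\vu_k=(t_k-1)L_{\X_k}(\X_{k-1})+L_{\X_k}(\X_*),\qquad
E_k=\frac{2t_k^2v_k}{\alpha_k}+\|\vu_k\|^2 .
\]
Fix $k\ge1$ and write $t=t_k\ge1$ and $\X=\X_{k-1}$. We compare the function
\[
\Phi(\W)=t(t-1)\,d(\W,\X)^2+t\,d(\W,\X_*)^2-(t-1)\,d(\X,\X_*)^2
\]
with the identity (Stewart's theorem, checked by expanding)
\begin{equation}\label{eq:id}
\|(t-1)\va+\vb\|^2=t(t-1)\|\va\|^2+t\|\vb\|^2-(t-1)\|\va-\vb\|^2 .
\end{equation}

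First take $\va=L_{\X_k}(\X)$ and $\vb=L_{\X_k}(\X_*)$. Their norms are $d(\X_k,\X)$ and $d(\X_k,\X_*)$. Since $\X=R_{\X_k}(\va)$, \eqref{eq:comp} gives $d(\X,\X_*)\le\|\va-\vb\|$. Hence \eqref{eq:id} yields
\[
\|\vu_k\|^2\le\Phi(\X_k).
\]

Next take $\va=\frac{t_{k-1}-1}{t}L_{\X}(\X_{k-2})$ and $\vb=\va+L_{\X}(\X_*)$. Now $\|\va-\vb\|=d(\X,\X_*)$ and $(t-1)\va+\vb=\vu_{k-1}$. Since $\Y_k=R_{\X}(-\va)$, \eqref{eq:comp} gives $d(\Y_k,\X)\le\|\va\|$ and $d(\Y_k,\X_*)\le\|\vb\|$. Hence \eqref{eq:id} yields
\[
\Phi(\Y_k)\le\|\vu_{k-1}\|^2 .
\]

Add Lemma~\ref{lem:prox} at $\Z=\X$ and at $\Z=\X_*$, with weights $t(t-1)=t_{k-1}^2$ and $t$. This gives the middle inequality in
\begin{equation}\label{eq:chain}
E_k\le\frac{2t_k^2v_k}{\alpha_k}+\Phi(\X_k)\le\frac{2t_{k-1}^2v_{k-1}}{\alpha_k}+\Phi(\Y_k)\le E_{k-1}.
\end{equation}
The outer inequalities follow from the two bounds on $\Phi$, together with $\alpha_k\ge\alpha_{k-1}$ and $v_{k-1}\ge0$. Therefore
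\[
\frac{2t_k^2v_k}{\alpha_k}\le E_0=d(\X_0,\X_*)^2=\|L_{\X_*}(\X_0)\|^2 .
\]
Since $t_1=1$ and $t_{k+1}\ge t_k+\frac12$, we have $t_k\ge(k+1)/2$, which proves \eqref{eq:main}. Under (A3), Lemma~\ref{lem:back} then gives \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Assumption (A1) holds by Section~\ref{sec:top}. Put $\rho=d(\X_0,\X_*)$, and suppose inductively that $\X_{k-1}\in B$ and $E_{k-1}\le\rho^2$. Then $\Phi(\W)\le\rho^2$ implies $t\,d(\W,\X_*)^2\le\rho^2+(t-1)\rho^2$, that is, $\W\in B$.

The last inequality in \eqref{eq:chain} does not use \eqref{eq:cvx}, and it gives $\Phi(\Y_k)\le\rho^2$. So $\Y_k\in B$, and Lemma~\ref{lem:prox} is available at $\Z=\X_{k-1}$ and $\Z=\X_*$. Thus all of \eqref{eq:chain} holds. It gives $E_k\le\rho^2$ and $\Phi(\X_k)\le\rho^2$, so $\X_k\in B$. This completes the induction, and the rate follows from $E_k\le\rho^2$ as above.
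\end{proof}

\end{document}
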